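\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\RLTstrong}{\widehat{\mathcal{R}}}
\newcommand{\RLTweak}{\mathcal{R}}
\newcommand{\Hull}{\mathcal{H}}

\title{Disjunctions Dominated by the Reformulation-Linearization Technique: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Disjunctions Dominated by RLT: A Short Proof}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  The reformulation-linearization technique (RLT) and disjunctive programming both tighten relaxations of binary mixed-integer programs.
  Hof and Walter determined the disjunctions over a set of $0/1$-vectors that the RLT closure always dominates: each vector must be distinguished from all others by a single coordinate.
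  We give a short proof of their theorem that starts from the definition of RLT.
  One direction is a single summation.
  For the other, we take a random $0/1$-vector and let the counterexample be the convex hull of its conditional means, so that no estimates are needed.
  A variant of this construction settles the case in which only binary variables serve as multipliers.

  \keywords{reformulation-linearization technique \and disjunctive programming \and lift-and-project \and mixed-integer programming}
\end{abstract}

\section{Introduction}
\label{sec_intro}

The \emph{reformulation-linearization technique (RLT)} of Adams and Sherali~\cite{AdamsS86,AdamsS90} tightens a relaxation $P \subseteq [0,1]^N$ of a binary mixed-integer program.
It forms the products of the constraints with the factors $x_j$ and $1-x_j$ and treats every quadratic monomial as a new variable.
\emph{Disjunctive programming}~\cite{Balas79} instead replaces $P$ by the convex hull of several pieces of $P$.
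For the two pieces $x_j = 0$ and $x_j = 1$ this is \emph{lift-and-project}~\cite{BalasCC93}, and RLT is known to be at least as strong.

Hof and Walter~\cite{HofW25} considered disjunctions in which some of the binary variables range over a given set $\bar{X}$ of $0/1$-vectors.
Their main result~\cite[Theorem~10]{HofW25} identifies the sets $\bar{X}$ for which RLT always dominates the disjunction.
The only proof we know of is theirs.
It first establishes that RLT is independent of the description of $P$ (by LP duality), is invariant under complementing variables, and implies the McCormick inequalities.
Sufficiency is then reduced to cardinality equations, with a separate case handled by lift-and-project.
For necessity, a vertex of $\conv(\bar{X})$ is cut off by a shallow inequality.
A chain of estimates and a characterization of the points of the RLT closure~\cite[Theorem~4]{HofW25} then show that a point near this vertex survives.

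\paragraph{Contribution and outline.}
Our proof uses none of these auxiliary results.
The main change is to reverse the order of the construction in the necessity part.
We choose the RLT solution first and then define $P$ as the smallest polytope for which it is feasible.
Feasibility then holds by definition, and the unwanted vertex is missing from $P$ because it is an extreme point.
In the sufficiency part we treat $x_j$ and $1-x_j$ alike and evaluate one affine identity at points of $P$.
This removes the complementation, the duality argument and the case distinction.

Section~\ref{sec_strengthen} contains the definitions.
In Section~\ref{sec_geometry} we read the RLT inequalities as membership conditions, as Lov\'asz and Schrijver~\cite{LovaszS91} do.
The interpretation of the resulting points as conditional means is standard; see the survey~\cite{ChlamtacT12}.

Section~\ref{sec_dominance} contains the proof.
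We keep two ideas from~\cite{HofW25}: summing columns of the RLT matrix, as in their Theorem~9, and mixing the unwanted vertex with a small amount of other points.
The first has precedents in the RLT for special structures~\cite{SheraliAD98} and in the use of barycentric coordinates as multipliers~\cite{Tawarmalani24}.
At the end of that section we adapt our construction to answer a question of~\cite{HofW25} about the weaker variant of RLT.

\section{RLT closures and disjunctive hulls}
\label{sec_strengthen}

Let $N$ be a finite nonempty set, let $B \subseteq N$ index the binary variables, and let $P = \{ x \in \R^N \mid Ax \leq b \}$ be contained in $[0,1]^N$.
We follow the notation of~\cite{HofW25}.
The \emph{RLT closure} $\RLTstrong_B(P)$ consists of all $x \in \R^N$ for which some matrix $y \in \R^{N \times N}$, with columns $y_{\star,j}$, satisfies
\begin{subequations}
  \label{eq_rlt}
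  \begin{alignat}{2}
    A y_{\star,j} &\leq b x_j &\quad& \forall j \in N, \label{eq_rlt_first} \\
    A (x - y_{\star,j}) &\leq b (1 - x_j) &\quad& \forall j \in N, \label{eq_rlt_second} \\
    y_{i,j} &= y_{j,i} &\quad& \forall i,j \in N, \label{eq_rlt_symmetry} \\
    y_{j,j} &= x_j &\quad& \forall j \in B. \label{eq_rlt_diag}
  \end{alignat}
\end{subequations}
Adding~\eqref{eq_rlt_first} and~\eqref{eq_rlt_second} shows that every such $x$ lies in $P$.

\paragraph{Disjunctive hulls.}
Let $\emptyset \neq D \subseteq B$ and $\bar{X} \subseteq \{0,1\}^D$.\footnote{The assumption $D \neq \emptyset$ is implicit in~\cite{HofW25}. For $D = \emptyset$, domination is trivial and there is no coordinate to choose.}
We call a polyhedron $P$ \emph{admissible} if $P \subseteq \conv(\bar{X}) \times [0,1]^{N \setminus D}$.
Its \emph{disjunctive hull} is
\begin{equation*}
  \Hull(P) \coloneqq \conv \{ p \in P \mid p_D \in \bar{X} \}.
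\end{equation*}
A vector $v \in \bar{X}$ is \emph{isolated} if there is a $j \in D$ with $\{ u \in \bar{X} \mid u_j = v_j \} = \{v\}$.

\section{Geometry of the RLT inequalities}
\label{sec_geometry}

A \emph{literal} on $j \in N$ is one of the two affine functions $x \mapsto x_j$ and $x \mapsto 1 - x_j$.
Given $(x,y)$ and a literal $\ell$, we put
\begin{equation*}
  y^\ell \coloneqq
  \begin{cases}
    y_{\star,j} & \text{if $\ell$ is the literal $x_j$,} \\
    x - y_{\star,j} & \text{if $\ell$ is the literal $1 - x_j$.}
  \end{cases}
\end{equation*}
Thus~\eqref{eq_rlt_first} and~\eqref{eq_rlt_second} say that $A y^\ell \leq b\, \ell(x)$ for every literal $\ell$.

\begin{lemma}
  \label{thm_membership}
  Let $P \neq \emptyset$ and $x \in [0,1]^N$.
  Then $A y^\ell \leq b\, \ell(x)$ holds if and only if $y^\ell = \ell(x) z^\ell$ for some point $z^\ell \in P$.
\end{lemma}

\begin{proof}
  If $\ell(x) > 0$, divide by $\ell(x)$.
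  If $\ell(x) = 0$, both statements mean $y^\ell = 0$, since a nonempty bounded polyhedron has no nonzero recession direction.
  \qed
\end{proof}

\section{Dominated disjunctions}
\label{sec_dominance}

We can now prove the characterization.

\begin{theorem}[Hof and Walter~\cite{HofW25}]
  \label{thm_main}
  Let $\emptyset \neq D \subseteq B \subseteq N$ and $\bar{X} \subseteq \{0,1\}^D$.
  Then $\RLTstrong_B(P) \subseteq \Hull(P)$ holds for every admissible polyhedron $P$ if and only if every vector of $\bar{X}$ is isolated.
\end{theorem}

\begin{proof}
  \emph{Sufficiency.}
  For each $v \in \bar{X}$, take a literal $\ell_v$ on an index in $D$ that equals $1$ at $v$ and $0$ on the rest of $\bar{X}$.
  Let $P$ be admissible.
  For $p \in P$, write $p_D$ as a convex combination of $\bar{X}$.
  Applying $\ell_v$ shows that the coefficient of $v$ is $\ell_v(p)$.
  Hence all $p \in P$ satisfy
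  \begin{equation}
    \sum_{v \in \bar{X}} \ell_v(p) = 1,
    \qquad \text{and} \qquad
    p_D = v \text{ whenever } \ell_v(p) = 1.
    \label{eq_barycentric}
  \end{equation}

  Let $(x,y)$ satisfy~\eqref{eq_rlt}, so that $x \in P$.
  Take points $z^\ell \in P$ from Lemma~\ref{thm_membership}, and write $z^i$ for the point of the literal $x_i$.
  By~\eqref{eq_rlt_symmetry} we have $y_{i,j} = y_{j,i} = x_i z^i_j$, and so $x_i - y_{i,j} = x_i (1 - z^i_j)$.
  In other words, $y^\ell_i = x_i\, \ell(z^i)$ for every literal $\ell$.
  Using~\eqref{eq_barycentric} for $p = z^i$, we obtain
  \begin{equation*}
    \sum_{v \in \bar{X}} \ell_v(x)\, z^{\ell_v}_i
    = \sum_{v \in \bar{X}} y^{\ell_v}_i
    = x_i \sum_{v \in \bar{X}} \ell_v(z^i)
    = x_i
    \qquad \forall i \in N.
  \end{equation*}
  By~\eqref{eq_barycentric} for $p = x$, this expresses $x$ as a convex combination of the points $z^{\ell_v}$.
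  If $\ell_v(x) > 0$, then~\eqref{eq_rlt_diag} gives $\ell_v(z^{\ell_v}) = 1$, and so $z^{\ell_v}_D = v$ by~\eqref{eq_barycentric}.
  Therefore $x \in \Hull(P)$.

  \medskip

  \emph{Necessity.}
  Suppose that $v \in \bar{X}$ is not isolated; in particular, $\bar{X} \neq \{v\}$.
  Regard $\bar{X}$ as a subset of $\{0,1\}^N$ by appending zeros.
  Then none of the sets
  \begin{equation*}
    \bar{X}_\ell \coloneqq \{ u \in \bar{X} \mid \ell(u) = 1 \},
  \end{equation*}
  where $\ell$ is a literal, equals $\{v\}$.
  (For literals outside $D$, the set is $\emptyset$ or $\bar{X}$.)

  Choose positive weights $\mu_u$, $u \in \bar{X}$, with sum $1$, and put
  \begin{equation}
    x \coloneqq \sum_{u \in \bar{X}} \mu_u u,
    \qquad
    y \coloneqq \sum_{u \in \bar{X}} \mu_u u u^{\intercal}.
    \label{eq_moments}
  \end{equation}
  Since $v$ lies outside the closed set $C \coloneqq \conv(\bar{X} \setminus \{v\})$, we can take $\mu_v$ so close to $1$ that $x \notin C$.
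  The pair $(x,y)$ satisfies~\eqref{eq_rlt_symmetry} and~\eqref{eq_rlt_diag}, and for every literal $\ell$ we have
  \begin{equation*}
    \ell(x) = \sum_{u \in \bar{X}_\ell} \mu_u,
    \qquad
    y^\ell = \sum_{u \in \bar{X}_\ell} \mu_u u.
  \end{equation*}
  Both sums vanish if $\bar{X}_\ell = \emptyset$.
  Otherwise $z^\ell \coloneqq y^\ell / \ell(x)$ is the weighted mean of $\bar{X}_\ell$.
  Define
  \begin{equation*}
    P \coloneqq \conv \{ z^\ell \mid \bar{X}_\ell \neq \emptyset \} \subseteq \conv(\bar{X}).
  \end{equation*}
  This polytope is admissible, and $x \in \RLTstrong_B(P)$ by Lemma~\ref{thm_membership}.

  Since $v$ is an extreme point of the cube and $\bar{X}_\ell \neq \{v\}$, no $z^\ell$ equals $v$.
  By extremality again, $v \notin P$.
  As all points of $P$ vanish outside $D$, we conclude that $\Hull(P) = \conv(P \cap \bar{X}) \subseteq C$.
  Hence $x \notin \Hull(P)$.
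  \qed
\end{proof}

If $\bar{X}$ consists of the unit vectors, then all its vectors are isolated, and we recover the dominance for cardinality equations~\cite[Theorem~9]{HofW25}.
If the origin is added and $|D| \geq 2$, which corresponds to a cardinality inequality, then the origin is not isolated.
Figure~\ref{fig_example} shows the resulting counterexample for $|D| = 2$.

\begin{figure}[htpb]
  \centering
  \begin{tikzpicture}[scale=3]
    \draw[-latex] (0,0) -- (1.25,0) node[anchor=west] {$x_1$};
    \draw[-latex] (0,0) -- (0,1.2) node[anchor=south] {$x_2$};
    \draw[draw=red, thick, fill=red, fill opacity=0.15] (0.5,0) -- (1,0) -- (0,1) -- (0,0.5) -- cycle;
    \draw[draw=blue, ultra thick] (1,0) -- (0,1);
    \draw[dashed] (1,0) -- (0,0.5);
    \draw[dashed] (0,1) -- (0.5,0);
    \fill (1,0) circle (0.016) node[below=2pt] {$z^{x_1}$};
    \fill (0.5,0) circle (0.016) node[below=2pt] {$z^{1-x_2}$};
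    \fill (0,1) circle (0.016) node[left=2pt] {$z^{x_2}$};
    \fill (0,0.5) circle (0.016) node[left=2pt] {$z^{1-x_1}$};
    \fill (0.3333,0.3333) circle (0.016) node[above right] {$x$};
    \draw[fill=white] (0,0) circle (0.016) node[below left] {$v$};
  \end{tikzpicture}
  \caption{%
    The construction for $D = B = N = \{1,2\}$, $\bar{X} = \{(0,0),(1,0),(0,1)\}$ and equal weights.
    The four means $z^\ell$ span the shaded polytope $P$, which misses $v = (0,0)$.
    The point $x = (\frac13,\frac13)$ lies in $\RLTstrong_B(P)$, but not on the thick segment $\Hull(P)$.
  }
  \label{fig_example}
\end{figure}

\paragraph{Binary multipliers only.}
The remainder of this section is a supplement to Theorem~\ref{thm_main}.
The weaker closure $\RLTweak_B(P)$ is defined like $\RLTstrong_B(P)$, but with $y \in \R^{N \times B}$ and with the indices $i,j$ in~\eqref{eq_rlt} restricted to $B$.
Hof and Walter show that isolation of all vectors is necessary for $\RLTweak_B(\cdot)$ to dominate the disjunction, and they ask whether it is sufficient~\cite[Section~6]{HofW25}.
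For $B = N$ the two closures coincide.
In all other cases the right condition is a different one.

\begin{theorem}
  \label{thm_weak}
  Let $\emptyset \neq D \subseteq B \subsetneqq N$ and $\bar{X} \subseteq \{0,1\}^D$.
  Then $\RLTweak_B(P) \subseteq \Hull(P)$ holds for every admissible polyhedron $P$ if and only if $|\bar{X}| \leq 2$.
\end{theorem}

\begin{proof}
  If $|\bar{X}| \leq 1$, then $\Hull(P) = P \supseteq \RLTweak_B(P)$.
  If $|\bar{X}| = 2$, let $\ell$ be a literal on an index $j$ in which the two vectors differ.
  By Lemma~\ref{thm_membership}, every $x \in \RLTweak_B(P)$ has the form $x = \ell(x) z^\ell + (1 - \ell(x)) z^{1-\ell}$ with $z^\ell, z^{1-\ell} \in P$.
  By~\eqref{eq_rlt_diag}, each of these points that has positive weight is binary in coordinate $j$.
  Its $D$-part is thus an endpoint of the segment $\conv(\bar{X})$, and $x \in \Hull(P)$ follows.

  Now let $m \coloneqq |\bar{X}| \geq 3$ and fix $k \in N \setminus B$.
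  Append zeros to the vectors of $\bar{X}$, take $(x,y)$ from~\eqref{eq_moments} with all weights equal to $1/m$, and keep only the columns of $y$ indexed by $B$.
  For each $j \in B$, choose a literal $\ell_j$ on $j$ with $|\bar{X}_{\ell_j}| \geq 2$.
  Raise $x_k$ from $0$ to $2/m$, and do the same with $y_{k,j}$ whenever $\ell_j$ is the literal $x_j$.
  This raises coordinate $k$ of each $y^{\ell_j}$ to $2/m$ and leaves each $y^{1-\ell_j}$ unchanged.
  It does not affect~\eqref{eq_rlt_symmetry} or~\eqref{eq_rlt_diag} for $i,j \in B$.

  Let $P$ be the convex hull of the points $z^\ell \coloneqq y^\ell / \ell(x)$, taken over the literals $\ell$ on $B$ with $\bar{X}_\ell \neq \emptyset$.
  Since $z^{\ell_j}_k = 2 / |\bar{X}_{\ell_j}| \leq 1$, the polytope $P$ is admissible, and $x \in \RLTweak_B(P)$ by Lemma~\ref{thm_membership}.
  The $D$-part of $z^{\ell_j}$ is the mean of at least two distinct $0/1$-vectors, so it is not binary.
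  By extremality, every $p \in P$ with $p_D \in \bar{X}$ is therefore a convex combination of points $z^{1-\ell_j}$, which gives $p_k = 0$.
  Since $x_k > 0$, we have $x \notin \Hull(P)$.
  \qed
\end{proof}

For the three unit vectors, $D = B = \{1,2,3\}$ and $N = \{1,2,3,4\}$, the construction produces the polytope and the point $(\frac13,\frac13,\frac13,\frac23)$ that~\cite[Fig.~3]{HofW25} uses as a counterexample for lift-and-project.
By Theorems~\ref{thm_main} and~\ref{thm_weak}, this polytope also satisfies $\RLTstrong_B(P) \subsetneqq \RLTweak_B(P)$.

\section{Conclusions}
\label{sec_conclusions}

Both directions of Theorem~\ref{thm_main} come from the points $z^\ell$.
If all vectors are isolated, the points of the isolating literals decompose $x$.
If some vector is not, the points of all literals span a counterexample with at most $2|N|$ vertices.
For the pair~\eqref{eq_moments}, the matrix $y - xx^{\intercal}$ is a covariance matrix.
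The theorem therefore remains true if~\eqref{eq_rlt} is strengthened by requiring this matrix to be positive semidefinite.

We have only treated the first level of RLT.
The following problem from~\cite{HofW25} is not settled here.

\begin{question}
  What replaces isolation in Theorem~\ref{thm_main} when products of several literals are allowed as multipliers?
\end{question}

\end{document}
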